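# The Least Price of Remembering: A Dissipation Law for Noisy Local Media

Claude

*Autonomous unpublished manuscript*

## Abstract

Does it take power to remember? Landauer's principle charges for erasing a bit and says nothing about holding one. A recent energy law for computation adds a charge for holding, called *rent*, as an axiom about devices. We derive rent from the second law and determine how small it can be.

Our setting is a classical Markov medium. Its sites have finitely many states and change spontaneously, at rates that depend on nearby sites and are bounded above and below by positive constants. Interactions, codes and driving are otherwise arbitrary, and a noiseless controller may refresh the state at Landauer's price.

On a $D$-dimensional lattice, keeping $K$ bits for time $t$ in $vK$ sites releases heat at least $Kt\,e^{-O(v^{D-1})}$, in units of $kT$, less a one-time credit $O(vK)$. The exponent is optimal: for suitable noise parameters and all large $v$, a passive medium with periodic noiseless refreshes attains it. On a line, no amount of room brings the rent below a constant. On bounded-degree wirings in general, rent is unavoidable at every density and for all noise parameters exactly when the wiring is hyperfinite. The lower bounds come from one lemma, which assumes no Hamiltonian: a region that dissipates very little is nearly a fresh sample given its boundary.

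## 1 Introduction

A DRAM cell forgets unless it is refreshed. A magnetic grain remembers for a decade with the power off. Bergach [1] builds an energy law for computation on the first kind of storage: a live bit pays rent for every second it is kept, so lower bounds on memory over time become lower bounds on energy. That rent is positive is his Axiom 1. He lists fast nonvolatile memory as a way the axiom could fail.

Is rent a fact about today's devices, or is it forced? A designer has two ways to resist it. Strong interactions raise barriers against noise and consume nothing. Active error correction keeps data indefinitely [11, 12] and consumes power. The two can be combined, so that correction acts only on the rare errors that cross a barrier. The combination may also use driven forces that come from no energy function, so equilibrium arguments do not cover it.

We bound all such designs at once. The answer depends on the dimension $D$ and on $v$, the number of sites per stored bit.

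| wiring | least heat per bit per unit time |
|---|---|
| line | $\Theta(1)$ at every large $v$ |
| plane | $e^{-\Theta(v)}$ |
| space | $e^{-\Theta(v^2)}$ |
| $\mathbb Z^D$, $D\ge2$ | $e^{-\Theta(v^{D-1})}$ |
| a bounded-degree family that is not hyperfinite | $0$ at some constant $v$ |

The lower bounds hold for all noise parameters. The upper bounds hold for suitable ones.

### 1.1 Results

- **The law (Sections 2 and 3).** Every noisy local medium on $\mathbb Z^D$ pays rent at least $e^{-O(v^{D-1})}$ (Theorem 1). No detailed balance is assumed. The controller may be global, noiseless and arbitrarily fast.
- **The law is tight (Section 4).** With periodic noiseless refreshes, a medium that is otherwise passive attains the exponent (Theorem 2).
- **Structure: why rent exists (Section 5).** Among bounded-degree wirings, rent is unavoidable exactly on the hyperfinite ones (Theorem 3).
- **Bridges (Section 6).** For $D\ge2$, a memory whose words occupy their own $W$ sites dissipates at least $e^{-O(W^{1-1/D})}$ per bit per unit time. Streaming space bounds become heat bounds at bounded $v$, with no volatility axiom.

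### 1.2 What kind of claim this is

These are theorems in standard stochastic thermodynamics [4]. They assume classical finite-state sites, a finite range for the noise, and a positive rate for every single-site change. Some such assumption is needed, since a bit behind an infinite barrier is free.

The constants are far from those of real devices. The law says that rent is positive at every fixed density. It also says that, in two or more dimensions, physics permits rent to fall very fast as density falls.

Our matching construction uses site-dependent couplings and a noiseless global refresh. We do not prove that the exponent is attained for indefinite storage when the refresh must itself be local and noisy.

## 2 The Law

**The model in plain words.** A memory is a piece of matter cut into sites. Noise can change any site at any moment. The designer chooses how strongly a site's neighbours resist each change, but cannot forbid one. The designer may add any further machinery, and pays for the heat it releases.

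**Definition 1 (Noisy local medium).** Fix integers $q\ge2$ and $r\ge1$, and $0<\varepsilon\le1$.

**Sites.** $\Lambda$ is a set of $N$ sites. It is either a subset of $\mathbb Z^D$ with the $\ell_\infty$ distance or the vertex set of a graph with the path distance. Each site holds a symbol in $\{0,\dots,q-1\}$. Distinct sites are *adjacent* if they are within distance $r$.

**Jumps.** The state $X_t$ is a Markov jump process whose jumps belong to finitely many *channels*. A channel has rates $w(x,y)$, piecewise constant in time, with $w(x,y)>0$ exactly when $w(y,x)>0$. One channel, the *noise*, consists of all single-site changes. Its rates lie in $[\varepsilon,1]$. The rate of a change at a site depends on the state only through that site and the sites adjacent to it. The other channels are arbitrary.

**Refreshes.** At finitely many prescribed times, the state may be replaced by any function of itself.

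**Message.** The law of $X_0$ depends on a finite random variable $M$. The rates and the refresh maps do not.

**Heat.** A jump releases heat $\ln(w(x,y)/w(y,x))$, in units of $kT$, computed with the rates of its channel. A refresh releases at least the drop it causes in the entropy $H(X\mid M)$, which is Landauer's bound [2]. Our lower bounds charge a refresh only this much. Our upper bounds charge it $c_0N$, for any fixed $c_0\ge\ln q$. We write $Q$ for the expected heat up to time $t$.

A medium is *passive* if noise is its only channel, it has no refreshes, and its rates are constant in time and satisfy detailed balance. Its heat is then a difference of energies. One site changes the energy by at most $\ln(1/\varepsilon)$, so a passive medium has $Q\le N\ln(1/\varepsilon)$ at every time.

**Definition 2 (Keeping).** A medium *keeps $K\ge6$ bits for time $t$* if $M$ is uniform on $\{0,1\}^K$ and can be decoded from $X_t$ with probability at least $2/3$.

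Write $I_s=I(M;X_s)$, in nats. By Fano's inequality and data processing, keeping $K$ bits forces $I_s\ge K/3$ for all $s\le t$.

**Theorem 1 (Rent law).** For all $D\ge1$, $q$, $r$ and $\varepsilon$ there is $C$ such that every medium in $\mathbb Z^D$ satisfies
$$
Q\;\ge\;\int_0^t I_s\,\exp\!\big(-C\,(N/I_s)^{D-1}\big)\,ds\;-\;N\ln q. \tag{1}
$$
In particular, if it keeps $K$ bits for time $t$ and $N\le vK$, then
$$
Q\;\ge\;Kt\,\exp(-Cv^{D-1})-N\ln q. \tag{2}
$$

**Theorem 2 (Tightness).** For each $D\ge1$ there are $r,\varepsilon$ and $c,C',v_0>0$ with the following property. For all $v\ge v_0$ and all $t$, there are arbitrarily large $K$ for which a binary medium in $\mathbb Z^D$ with $N\le vK$ keeps $K$ bits for time $t$ and has
$$
Q\;\le\;C'\big(Kt\,\exp(-cv^{D-1})+N\big).
$$
Between refreshes the medium is passive.

**In words.** The integral in (1) is rent: information held, multiplied by time, multiplied by a price that depends only on density. The term $N\ln q$ is the entropy the medium can absorb once. It does not grow with time, so it cannot pay the rent for long.

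## 3 The Floor: A Quiet Medium Forgets

The proof has two steps. The heat is at least the entropy produced by the noise alone (Lemma 1). Where the noise produces little entropy, a region can be resampled from its boundary without knowing the message (Lemma 2).

The entropy production rate of a channel at a law $\mu$ is
$$
\sigma(\mu)=\sum_{\{x,y\}}\big(\mu(x)w(x,y)-\mu(y)w(y,x)\big)\ln\frac{\mu(x)w(x,y)}{\mu(y)w(y,x)} .
$$
Every term is nonnegative. For the noise channel, let $\sigma_B(\mu)$ be the sum of the terms that change a site of $B$. At a given instant, let $\bar\sigma_B$ be the average over $M$ of $\sigma_B$ at the law of $X$ given $M$.

**Lemma 1 (Balance).** $Q\ge\int_0^t\bar\sigma_\Lambda\,ds-N\ln q$.

*Proof.* Condition on $M$. By the master equation, the heat rate plus the derivative of the entropy equals the sum of $\sigma$ over channels. This is at least $\sigma_\Lambda$. Average over $M$ and integrate. At a refresh, the heat plus the change in $H(X\mid M)$ is nonnegative. Over the whole run $H(X\mid M)$ rises by at most $N\ln q$. ∎

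Connectivity in this section refers to adjacency. Define the *height* of an ordered set of sites recursively:

- The empty set has height $0$.
- A disconnected set has the largest height of its components.
- A connected set has height one more than the set without its first site.

The least height over all orders is the *tree-depth*.

We use two standard inequalities for laws $P,P'$ with $P\le LP'$ pointwise (for the second, see [27]):
$$
\|\sqrt P-\sqrt{P'}\|^2\;\le\;\mathrm{KL}(P\|P')\;\le\;(2+\ln L)\,\|\sqrt P-\sqrt{P'}\|^2. \tag{3}
$$
The first holds without the assumption on $L$.

**Lemma 2 (Resampling lemma).** Let $B$ be an ordered set of sites of height $h$. There is a kernel $\kappa_B(x_B\mid z)$, where $z$ is the state outside $B$, with the following properties. It is determined by the order and the current noise rates. It depends on $z$ only at sites adjacent to $B$. For every law $\mu$,
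$$
\mathbb E_{z\sim\mu}\,\mathrm{KL}\big(\mu(\cdot\mid z)\,\big\|\,\kappa_B(\cdot\mid z)\big)\;\le\;\Big(1+|B|\ln\frac q{\varepsilon^2}\Big)\Big(\frac{2q}\varepsilon\Big)^{h}\sigma_B(\mu).
$$

*Proof.* Put $f=\sqrt\mu$ and $A=2q/\varepsilon$. Norms are Euclidean.

1. *One site.* Let $x^i$ be $x$ with site $i$ set to $0$. Define
$$
\psi_i(x)=\sqrt{w(x^i,x)/w(x,x^i)},\qquad (T_ig)(x)=\psi_i(x)\,g(x^i),
$$
with $\psi_i(x)=1$ when $x=x^i$. Then $\psi_i^2\in[\varepsilon,1/\varepsilon]$, so $\|T_i\|^2\le q/\varepsilon$. For $x\ne x^i$,
$$
\sqrt{w(x,x^i)}\;\big(f-T_if\big)(x)=\sqrt{\mu(x)w(x,x^i)}-\sqrt{\mu(x^i)w(x^i,x)} .
$$
Since $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$, we get $\|f-T_if\|^2\le\sigma_{\{i\}}/(4\varepsilon)$.

2. *Many sites.* If $B$ is ordered as $i_1,\dots,i_s$, put $\varphi_B=T_{i_1}\cdots T_{i_s}1$. Let $V_B$ be the space of functions $g\varphi_B$ with $g$ independent of $x_B$. We claim
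$$
\operatorname{dist}(f,V_B)^2\le A^h\sigma_B/4. \tag{4}
$$
This is trivial for empty $B$. We induct on $|B|$.

   Suppose $B$ is connected, with first site $i$, and let $B'=B\setminus\{i\}$. Then $T_iV_{B'}\subseteq V_B$. Hence
$$
\operatorname{dist}(f,V_B)^2\le2\|f-T_if\|^2+2\|T_i\|^2\operatorname{dist}(f,V_{B'})^2\le A^h\sigma_B/4 .
$$

   Suppose instead that $B$ has several components $B_j$. Then $\varphi_B=\prod_j\varphi_{B_j}$, and $\varphi_{B_j}$ does not involve the other components. Once the state outside $B$ is fixed, the orthogonal projections $\Pi_j$ onto $V_{B_j}$ act on different tensor factors. So they commute, and their product projects onto $V_B$. Therefore $\operatorname{dist}(f,V_B)^2\le\sum_j\|f-\Pi_jf\|^2$, which gives (4).

3. *Relative entropy.* Let $\kappa_B(\cdot\mid z)$ be proportional to $\varphi_B^2$. All its values are at least $(\varepsilon^2/q)^{|B|}$. Abbreviating the two conditional laws to $\mu_z$ and $\kappa_z$,
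$$
\operatorname{dist}(f,V_B)^2=\mathbb E_z\big[1-\langle\sqrt{\mu_z},\sqrt{\kappa_z}\rangle^2\big]\ge\tfrac12\,\mathbb E_z\|\sqrt{\mu_z}-\sqrt{\kappa_z}\|^2 .
$$
Now apply (3) and (4). ∎

**In words.** Driven rates need not come from an energy function. The lemma builds a substitute for one by multiplying rate ratios along a single fixed path to the blank state. Each site on the path costs a constant factor. Once a cut has split the region, the costs of the pieces add instead of multiplying.

**Corollary 1.** If every component of $B$ has at most $s$ sites and tree-depth at most $h$, then
$$
I(M;X_B\mid X_{\Lambda\setminus B})\le\Big(1+s\ln\frac q{\varepsilon^2}\Big)\Big(\frac{2q}\varepsilon\Big)^h\bar\sigma_B .
$$

*Proof.* Let $B_1,B_2,\dots$ be the components and put $Z=X_{\Lambda\setminus B}$. The kernel $\prod_j\kappa_{B_j}$ depends only on $Z$. So the left side is at most the expected divergence of the law of $X_B$ given $(M,Z)$ from this kernel.

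By the chain rule, that divergence is a sum over $j$. The $j$th term compares the law of $X_{B_j}$, given $M$, $Z$ and the earlier components, with $\kappa_{B_j}$. By convexity, conditioning on the later components as well can only raise it. Lemma 2 bounds the result. ∎

*Proof of Theorem 1 for $D\ge2$.* Fix an instant with $I=I_s>0$, and put $\ell=\lceil2DrN\ln q/I\rceil$. In each coordinate direction, delete $r$ consecutive layers out of every $\ell$. For some choice of offsets the deleted set $S$ has at most $DrN/\ell$ sites. Hence
$$
I(M;X_{\Lambda\setminus S}\mid X_S)\ge I-|S|\ln q\ge I/2 .
$$

Every component of $\Lambda\setminus S$ lies in a cube of side $\ell$. Deleting $D$ slabs of thickness $r$ splits such a cube into cubes of side at most $\ell/2$. Repeating this shows that its tree-depth is at most $2Dr\ell^{D-1}$.

Since $N/I\ge1/\ln q$, we have $\ell=O(N/I)$. Corollary 1 therefore gives $\bar\sigma_\Lambda\ge I\exp(-C(N/I)^{D-1})$, and Lemma 1 gives (1). The integrand increases with $I_s$, so (2) follows from $I_s\ge K/3$ after enlarging $C$. ∎

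On a line the same cutting would lose a power of $v$. A contraction argument avoids the loss.

*Proof of Theorem 1 for $D=1$.* We show that $I(M;X)=O(\bar\sigma_\Lambda)$ at every instant. Number the sites from left to right. Put $J_i=I(M;X_i\mid X_{<i})$, so that $I(M;X)=\sum_iJ_i$. Let $\ell=1+rn$, for a constant $n$ chosen below.

Fix $i$. Let $B$ consist of sites $i,\dots,i+\ell-1$, ordered from left to right. Let $Y=X_{<i}$, and let $Z$ be the state of the $r$ sites after $B$. Near the right end these sets are truncated.

With $Y$ fixed, $\varphi_B^2$ is a product of factors in $[\varepsilon,1/\varepsilon]$. The factor of site $j$ involves only sites $j,\dots,j+r$, because earlier sites of $B$ have been set to $0$. Cut $B\setminus\{i\}$ into $n$ groups of $r$ sites. Under $\kappa_B$ the groups form a Markov chain running leftward from $Z$.

Changing a group alters at most $2r$ factors, so every transition probability is at least $\theta=(\varepsilon^4/q)^r$. Each transition is thus a mixture giving weight $\theta$ to the uniform law. By convexity it shrinks relative entropy by a factor $1-\theta$. The kernel $\kappa(x_i\mid Y,Z)$ from $Z$ to site $i$ therefore shrinks it by $(1-\theta)^n$. Its values are at least $\varepsilon^2/q$, since $x_i$ occurs in only one factor.

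Consider three laws for site $i$:

- $P$ is its true law given $(M,Y)$.
- $P'$ is the average of $\kappa(\cdot\mid Y,Z)$ over $Z$ given $(M,Y)$.
- $P''$ is the same average over $Z$ given $Y$ alone.

Since $P''$ does not depend on $M$, we have $J_i\le\mathbb E\,\mathrm{KL}(P\|P'')$. Put $c_1=2(2+\ln(q/\varepsilon^2))$. By (3) and the triangle inequality,
$$
J_i\le c_1\,\mathbb E\,\mathrm{KL}(P\|P')+c_1\,\mathbb E\,\mathrm{KL}(P'\|P'') .
$$
By data processing and Lemma 2, the first expectation is at most $C_\ell\bar\sigma_B$, where $C_\ell$ depends only on $\ell,q,\varepsilon$. The second vanishes if $Z$ is empty. Otherwise it is at most
$$
(1-\theta)^nI(M;Z\mid Y)\le(1-\theta)^n\sum_{i\le j<i+\ell+r}J_j .
$$
Summing over $i$ gives
$$
I(M;X)\le c_1\ell C_\ell\,\bar\sigma_\Lambda+c_1(1-\theta)^n(\ell+r)\,I(M;X).
$$
Choose $n$ so that the last coefficient is at most $1/2$, and apply Lemma 1. ∎

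## 4 The Ceiling: Where the Law Is Tight

The lower bound cuts the medium into cubes of side about $v$. It shows that a quiet cube remembers no more than its surface can hold. To match it, we need a cube that holds that much for a time exponential in its surface.

**Proposition 1 (Block).** For each $D\ge2$ there are $r,\varepsilon$ and $c>0$ such that, for all large $\ell$, a passive binary medium on $[\ell]^D$ has the following property. It stores at least $c\ell^{D-1}$ bits. For every message and every time up to $\exp(c\ell^{D-1})$, decoding fails with probability at most $\exp(-c\ell^{D-1})$.

The proof is in Appendix A.

*Proof of Theorem 2.* Let $D\ge2$ and $\ell=\lfloor cv/3\rfloor$. Take $n$ independent blocks of $k\ge c\ell^{D-1}$ bits each, with $n$ large and even. For each of the $k$ bit positions, encode across the blocks with a binary code of rate $1/2$ and distance above $n/10$. Such codes exist by the Gilbert–Varshamov bound. Then $K=kn/2$ and $N=n\ell^D\le vK$.

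Refresh at intervals $\tau=\exp(c\ell^{D-1})$. A refresh decodes the blocks, decodes the outer codes, and rewrites the initial state of the decoded message. It fails only if more than $n/20$ blocks fail. For large $v$ this has probability at most $2^n\tau^{-n/20}\le2^{-n}$. So the message survives until time $t$ with probability $2/3$ once $2^n\ge3(t+1)$.

Each passive interval and each refresh releases heat $O(N)$. Hence $Q=O(N+Nt/\tau)$. The factor $v$ in $N/K$ is absorbed by lowering $c$.

For $D=1$, take $N=2K$ independent bits flipping at rate $1$. Use the same outer code and refresh at intervals of $1/100$. By Chernoff's bound a refresh fails with probability $e^{-\Omega(N)}$. The heat is $O(K(t+1))$. ∎

## 5 Structure: Why Rent Exists

The proof for $D\ge2$ used only that a lattice falls into small pieces when few sites are removed. A family of finite graphs is *hyperfinite* [26] if for every $\eta>0$ there is $s$ such that each member can be cut into components of size at most $s$ by deleting at most an $\eta$ fraction of its vertices. This property is exactly the reason for rent.

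**Theorem 3 (Dichotomy).** Let $\mathcal G$ be a family of finite graphs of bounded degree.

(a) Suppose $\mathcal G$ is hyperfinite. For all $q,r,\varepsilon,v$ there is $p>0$ such that every medium on a graph of $\mathcal G$ that keeps $K\ge N/v$ bits for time $t$ has $Q\ge pKt-N\ln q$.

(b) Suppose it is not. There are $q,r,\varepsilon,v$ such that, for every $t$, some graph of $\mathcal G$ carries a passive medium that keeps $K\ge N/v$ bits for time $t$. Its heat is at most $N\ln(1/\varepsilon)$, so no bound of the form in (a) holds.

*Proof of (a).* Take a cut as in the definition and let $S$ be its $r$-neighbourhood. Choose $\eta$ so small that $|S|\ln q\le N/(6v)\le K/6$. Under adjacency, the components of $\Lambda\setminus S$ have size at most $s$, and hence tree-depth at most $s$. Moreover $I(M;X_{\Lambda\setminus S}\mid X_S)\ge K/6$. Apply Corollary 1 and Lemma 1. ∎

*Proof of (b).* Let $\eta$ witness that $\mathcal G$ is not hyperfinite. Take $s$ large in terms of $t$, and a graph in $\mathcal G$ with no cut for $(\eta,s)$. None of the constants below depends on $s$.

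1. *An expanding core.* Start with $U=\Lambda$. While some set $A\subseteq U$ of at most $s$ vertices has fewer than $\eta|A|/2$ neighbours in $U\setminus A$, remove $A$ and those neighbours from $U$. The removed neighbours number at most $\eta N/2$. Together with the final $U$, they cut the graph into components of size at most $s$. So $|U|>\eta N/2$. Also $|U|>s$, or $U$ itself would have been removed.

   From now on distances are taken inside $U$, and sites outside $U$ change independently. Choose $R$ with $(1+\eta/2)^R\ge10$. Let $\Delta$ bound the size of a ball of radius $2R$, and put $s'=\lfloor s/\Delta\rfloor$. Every set $A\subseteq U$ with $|A|\le s'$ has at least $10|A|$ sites within distance $R$.

   Call two sites *linked* if they are within distance $2R$. A *cluster* is a set connected by links. At most $(e\Delta)^j$ clusters of size $j$ contain a given site.

2. *A code.* Each site of $U$ holds a symbol in $\mathbb F^2$, for a large finite field $\mathbb F$. Each site also carries one check, a uniformly random linear form in the symbols within distance $R$.

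   For a cluster $A$ with $|A|\le s'$, consider the event that some word with support $A$ violates fewer than $|A|$ checks. On a fixed such word, $10|A|$ nearby checks vanish independently with probability $1/|\mathbb F|$ each. So the event has probability at most $(2^{10}|\mathbb F|^{-7})^{|A|}$. It depends only on the checks within distance $R$ of $A$.

   Give the event the weight $(4e\Delta)^{-|A|}$. The clusters containing a given site have total weight at most $1/3$. The Lovász local lemma therefore applies once $2^{10}|\mathbb F|^{-7}\le e^{-\Delta}/(4e\Delta)$. Fix checks that avoid all these events.

3. *Equilibrium.* Let $E(x)$ count violated checks. Change each symbol to each other symbol at rate $\min(1,e^{-\beta(E(y)-E(x))})$, where $x$ and $y$ are the old and new states. Let $\pi^*$ be proportional to $e^{-\beta E}$ on the words whose support has no linked component larger than $s'$.

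   Erasing a component $A$ lowers $E$ by at least $|A|$. So $A$ is a component with $\pi^*$-probability at most $(|\mathbb F|^2e^{-\beta})^{|A|}$. Fix $\beta$ so that, for all $j\ge1$, a given site lies in a component of size at least $j$ with probability at most $10^{-3j}$.

4. *Dynamics.* Start $X$ from $\pi^*$. Let $Y$ start at the same state and use the same clocks and coins, but suppress every move that would create a component larger than $s'$. Then $Y$ is stationary.

   A new disagreement at a site requires either a disagreement at a linked site or a suppressed move. A suppressed move requires a linked site in a component of size at least $s'/\Delta$. So the expected fraction $d$ of disagreeing sites obeys
$$
d'\le q\Delta\,\big(d+10^{-3s'/\Delta}\big),\qquad d(0)=0 .
$$
For $s$ large, $d(t)\le10^{-3}$. By Markov's inequality, $X_t$ has at most $|U|/100$ nonzero symbols with probability at least $4/5$.

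5. *Messages.* At least $|\mathbb F|^{|U|}$ words satisfy all checks. A greedy choice finds $2^{|U|}$ of them at pairwise distance above $|U|/50$. Adding such a word commutes with the dynamics. Encode a message by adding its word to $X_0$, and decode to the nearest one. This keeps $K=|U|$ bits, with $v=2/\eta$. ∎

## 6 Bridges: From Heat to Machines

Bergach's axiom also says that storage with little rent is expensive to write. The resampling lemma gives a form of this tradeoff for words that are written in place.

**Corollary 2 (Word size).** Let $D\ge2$ and $M=(M_1,\dots,M_n)$. Suppose that, at some instant, there are disjoint sets $A_j$ of at most $W$ sites such that the state outside $A_j$ is independent of $M_j$. Then, with $C$ depending only on $D,q,r,\varepsilon$,
$$
\bar\sigma_\Lambda\ge\exp(-CW^{1-1/D})\sum_jI(M_j;X).
$$

*Proof.* By independence, $I(M;X_{A_j}\mid X_{\Lambda\setminus A_j})\ge I(M_j;X)$. Any $W$ lattice sites have a balanced separator of size $O(W^{1-1/D})$ for range-$r$ adjacency [28]. Recursing gives tree-depth $O(W^{1-1/D})$. Apply Corollary 1 to each $A_j$ and add. ∎

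This exponent is also optimal. Independent blocks from Proposition 1, with $W=\ell^D$, produce total entropy $O(N)$ while holding their words for time $\exp(cW^{1-1/D})$.

**In words.** In three dimensions, giving each bit its own grain of $v$ sites cannot bring the dissipation below $e^{-O(v^{2/3})}$. Letting many bits share the same matter reaches $e^{-\Omega(v^2)}$. The price is a large word.

**Corollary 3 (Streaming).** Let $M$ be a stream of $T\ge2$ tokens arriving at intervals $\Delta t$. Suppose each token is written by an operation that releases at least the drop in $H(X\mid M)$. Suppose also that $I_s\ge\alpha j$ between arrivals $j$ and $j+1$, and that $N\le v\alpha T$. Then
$$
Q\ge\alpha T^2\Delta t\,\exp(-Cv^{D-1})-N\ln q .
$$

*Proof.* The proof of (1) did not use that refreshes are independent of $M$. Apply it to the last $\lfloor T/2\rfloor$ intervals, where $I_s\ge\alpha T/2$, and enlarge $C$. ∎

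For exact attention of dimension $d$ at least a large multiple of $\log T$, with no re-reading of tokens, the reduction of Haris and Onak used in [1, 29] gives $\alpha=\Omega(d)$. At bounded $v$, the quadratic streaming floor of [1] therefore holds on every noisy local lattice medium, whatever its technology.

## 7 Related Work

*Maintenance.* Landauer [2] and Bennett [3] located the unavoidable cost of computing in erasure. Horowitz, Zhou and England [5] bounded the cost of holding a distribution by the entropy production of the uncontrolled dynamics. Lemma 1 is that reduction, conditioned on a message.

The closest results to ours are those of Tanabe [6] and Chung [7], who determine maintenance costs for stored information under noise acting on each bit independently. There, interactions cannot lower the noise. We let the designer shape the noise through arbitrary local interactions, which is what nonvolatile memory does. Gopalakrishnan [8] studies the cost of maintaining a steady state locally and its conditional mutual information.

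*Quiet states.* That vanishing entropy production forces Gibbs structure goes back to Holley [9]. Quantitative versions for reversible dynamics, classical and quantum, appear in [10]. For Gibbs samplers, relaxation bounds exponential in the surface of a box are classical [13], and Montanari and Semerjian [14] relate relaxation times to correlation lengths. Lemma 2 obtains the surface exponent without reversibility or an energy function. Toom [11] and Gács [12] showed that irreversible local rules can remember forever. Our bounds say what such rules must dissipate.

*Passive storage.* Goldfeld, Bresler and Polyanskiy [15] posed the capacity problem for the stochastic Ising model. Bravyi, Poulin and Terhal [16] bounded the parameters of local codes by the cutting argument that we also use. Lin, Wills and Hsieh [17] constructed classical local codes with dimension and energy barrier $\Omega(\ell^{D-1})$. A large barrier alone does not give a long life at fixed temperature; see [18]. Yuan [19] constructed self-correcting quantum memories within polylogarithmic factors of the geometric limits. These works concern undriven media. Metastability of codes on expander graphs is well known [20]. Theorem 3(b) extracts it from every family that is not hyperfinite.

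*Tools.* Appendix A combines the Edwards–Sokal coupling [21], a two-measure concentration inequality of Talagrand's type [22], concatenation with rates tending to one as in Yamasaki and Koashi [23], expander codes [24], and wiring in the manner of Kolmogorov and Barzdin [25].

## 8 Open Problems

(1) **A noisy controller.** Is the exponent attained for indefinite storage when every channel is local and has bounded rates? (2) **Crystals.** Is it attained with translation-invariant couplings? (3) **Long-range forces.** What replaces $v^{D-1}$ for driven rates with power-law tails? (4) **Quantum media.** Does Lemma 2 have a version for noncommuting interactions with the same exponent?

## 9 Conclusion

In a noisy local medium on a lattice, keeping information at a fixed density takes power. Barriers, codes and driving can lower the bill, down to $e^{-\Theta(v^{D-1})}$ per bit per unit time, and no further. The cause is geometric. A quiet region can remember only what its boundary holds, and on a lattice boundaries are small.

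## References

[1] M. A. Bergach. The price of remembering: a calibrated energy law for computation. arXiv:2609.00744, 2026.

[2] R. Landauer. Irreversibility and heat generation in the computing process. *IBM J. Res. Dev.*, 1961.

[3] C. H. Bennett. The thermodynamics of computation: a review. *Int. J. Theor. Phys.*, 1982.

[4] U. Seifert. Stochastic thermodynamics, fluctuation theorems and molecular machines. *Rep. Prog. Phys.*, 2012.

[5] J. Horowitz, K. Zhou, J. England. Minimum energetic cost to maintain a target nonequilibrium state. *Phys. Rev. E*, 2017.

[6] K. Tanabe. Thermodynamic limits of information storage under persistent noise. arXiv:2611.35518, 2026.

[7] W. Chung. The thermodynamic budget of objectivity. arXiv:2611.34909, 2026.

[8] S. Gopalakrishnan. Thermodynamic cost of locally maintaining a steady state. arXiv:2610.38925, 2026.

[9] R. Holley. Free energy in a Markovian model of a lattice spin system. *Commun. Math. Phys.*, 1971.

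[10] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions. FOCS 2024. T. Bergamaschi, C.-F. Chen, U. Vazirani. A structural theory of quantum metastability. Preprint, 2025.

[11] A. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, 1980.

[12] P. Gács. Reliable cellular automata with self-organization. *J. Stat. Phys.*, 2001.

[13] F. Martinelli. *Lectures on Glauber Dynamics for Discrete Spin Models*. Springer, 1999.

[14] A. Montanari, G. Semerjian. Rigorous inequalities between length and time scales in glassy systems. *J. Stat. Phys.*, 2006.

[15] Z. Goldfeld, G. Bresler, Y. Polyanskiy. Information storage in the stochastic Ising model. arXiv:1805.03027.

[16] S. Bravyi, D. Poulin, B. Terhal. Tradeoffs for reliable quantum information storage in 2D systems. *Phys. Rev. Lett.*, 2010.

[17] T.-C. Lin, A. Wills, M.-H. Hsieh. Optimal geometrically local quantum and classical codes from subdivision. arXiv:2309.16104.

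[18] C. Yin, Y. Li, B. Placke, V. Khemani. Local redundancies are necessary for long-lived memories in finite spatial dimensions. arXiv:2611.29689, 2026.

[19] A. C. Yuan. Almost optimal self-correcting quantum memories in $D\ge3$ dimensions. arXiv:2612.02133, 2026.

[20] A. Montanari, G. Semerjian. On the dynamics of the glass transition on Bethe lattices. *J. Stat. Phys.*, 2006.

[21] R. Edwards, A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.

[22] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[23] H. Yamasaki, M. Koashi. Time-efficient constant-space-overhead fault-tolerant quantum computation. *Nature Physics*, 2024.

[24] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

[25] A. Kolmogorov, Ya. Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki*, 1967.

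[26] G. Elek. The combinatorial cost. *Enseign. Math.*, 2007.

[27] L. Birgé, P. Massart. Minimum contrast estimators on sieves. *Bernoulli*, 1998.

[28] G. Miller, S.-H. Teng, W. Thurston, S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 1997.

[29] T. Haris, K. Onak. Compression barriers for autoregressive transformers. 2025.

## Appendix A: Proof of Proposition 1

The block is an expander code whose symbols are long words. Its nodes become small, very reliable *hubs*. Its edges become *cables*, which carry $b$ bits through a cross-section $O(b)$ and fail with probability $2^{-\Omega(b)}$.

A *system* is a finite set of bits with *constraints*. Each constraint requires at most four bits to lie in a given linear subspace. For a set $F$ of *erased* constraints, an *$F$-solution* satisfies all the other constraints. A *solution* satisfies them all.

Let $E(x)$ count violated constraints. Put $\beta=46$, and flip each bit at rate $\min(1,e^{-\beta\Delta E})$, where $\Delta E$ is the change in $E$. This dynamics is reversible for $\pi\propto e^{-\beta E}$, and it commutes with adding a solution. Put $p=2^{-62}$, which exceeds $16e^{-\beta}$.

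### A.1 Heat as erasure

**Lemma 3.** A sample $x\sim\pi$ can be coupled to a set $F$, containing each constraint independently with probability $p$, so that $x$ is an $F$-solution.

*Proof.* Consider pairs $(x,F')$ in which $x$ is an $F'$-solution. Weight each pair by a factor $e^{-\beta}$ for every erased constraint and $1-e^{-\beta}$ for every other one. The marginal of $x$ is $\pi$.

Erasing one more constraint multiplies the number of solutions by at most $16$. So, given the status of the others, a constraint lies in $F'$ with probability at most $16e^{-\beta}\le p$. Reveal the constraints one at a time to couple $F'$ inside $F$. ∎

**Lemma 4.** Let $\mathcal D$ be a nonempty family of subsets of a finite set, closed under taking subsets. Let $d(F)$ be the fewest deletions that bring $F$ into $\mathcal D$. With subscripts denoting the probability of including each element independently,
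$$
\mathbb E_p\,2^{d(F)}\le1/\Pr\nolimits_{2p}[\mathcal D].
$$

*Proof.* Induct on the ground set. Consider the two sections of $\mathcal D$ with the last element absent and present. Let their $2p$-probabilities be $\alpha$ and $u\alpha$, where $0\le u\le1$. If the last element is present, we may either keep it or delete it. Hence
$$
\mathbb E_p2^{d(F)}\le\frac{1-p+p\min(1/u,2)}\alpha\le\frac{1+2p(1-u)}\alpha .
$$
Multiplying by $\Pr_{2p}[\mathcal D]=\alpha(1-2p(1-u))$ gives at most $1$. ∎

### A.2 Circuits that survive erasure

A *circuit* is a rectangle of square tiles. It has one bit on each side, shared by neighbouring tiles. Each tile carries one constraint on its four sides. Put
$$
k_j=2^{j+11},\quad s_j=5(j+11),\quad n_j=k_j+8s_j,\quad\lambda_J=\prod_{j=1}^Jn_j,\quad b_J=\prod_{j=1}^J(k_j-s_j).
$$
Since $\sum_j9s_j/k_j<1/2$, we have $\lambda_J/2\le b_J\le\lambda_J$.

**Lemma 5 (Simulation).** For every circuit $Z$ and every $J$ there is a circuit $Z^J$, obtained by cutting each tile into $\lambda_J\times\lambda_J$ tiles. On each side $e$ of $Z$ it has designated sides $e[1],\dots,e[b_J]$, called *terminals*. It has the following properties.

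(i) For any solutions $y_1,\dots,y_{b_J}$ of $Z$, some solution $x$ of $Z^J$ has $x(e[i])=y_i(e)$ for all $e$ and $i$.

(ii) Each set $F$ of tiles of $Z^J$ determines a set $F^+$ of tiles of $Z$ and a set of *loose* terminals. For every $F$-solution $x$, there are $F^+$-solutions $y_i$ with $x(e[i])=y_i(e)$ at all terminals that are not loose. Neither set depends on the constraints of $Z$. Whether $e[i]$ is loose depends only on $F$ within two tiles of $e$.

(iii) Suppose tiles are erased independently with probability at most $2p$. Then a given tile lies in $F^+$ with probability at most $2^{-2^J-60}$, and a given terminal is loose with probability at most $2^{-30}$.

*Proof.* We describe one refinement, with parameters $(k,s,n)=(k_j,s_j,n_j)$, and then iterate it.

*Construction.* Since $2^s=k^5$, a greedy choice gives a binary linear code of length $k$ with $s$ parity checks and distance at least $7$. Order its coordinates so that the first $k-s$ can take all values.

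Replace each tile by an $n\times n$ array with a central $k\times k$ *core*. Each diagonal tile of the core carries the old constraint. The other core tiles are crossings: west equals east and south equals north.

The *street* of an old side $e$ consists of the one or two $k\times4s$ margins between $e$ and the cores facing it. The $k$ rows or columns of those cores continue straight across the street. Each transverse line of the street enforces one parity check on these $k$ bits, by a running sum that begins and ends at zero. The lines form *batches* of $s$ consecutive lines, and each batch enforces the whole code. A street has at least four batches. The remaining corner tiles carry no constraint.

Let $e[i]$ be the place where the $i$th row or column crosses $e$.

*Completeness.* Given $k-s$ old solutions, encode their bits on each side by one fixed linear systematic encoder. Each coordinate of the result is a linear combination of old solutions, so it satisfies the old constraints. Filling in the running sums gives a new solution.

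*Soundness.* The *territory* of an old tile is its core and its four streets. Put the tile in $F^+$ if its territory contains at least four erased tiles. Given an $F$-solution, read a codeword $u_e$ from the first batch of the street of $e$ that has no erasure. If there is no such batch, put $u_e=0$.

For a tile outside $F^+$, all four streets have such a batch. At most six indices $i$ have an erasure in row $i$ or column $i$ of the territory. At every other index, the four codewords satisfy the old constraint. So each linear equation of that constraint, applied to the four codewords, gives a codeword of weight at most six. That codeword is zero.

Hence every coordinate of $(u_e)_e$ is an $F^+$-solution. If the street of $e$ has no erasure, then $x(e[i])$ is the $i$th bit of $u_e$.

*Sparsity.* Call a random set *$\rho$-sparse* if it contains any given $m$ tiles with probability at most $\rho^m$. A territory has at most $2n^2$ tiles, and each new tile lies in at most two territories. If $m$ given old tiles lie in $F^+$, their territories therefore contain at least $2m$ erasures. For $\rho$-sparse $F$ this has probability at most
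$$
\binom{2n^2m}{2m}\rho^{2m}\le(3n^2\rho)^{2m}.
$$
So $F^+$ is $(3n^2\rho)^2$-sparse.

*Iteration.* Refine $Z$ with parameters $j=J,J-1,\dots,1$, in that order. Decode in the opposite order, setting $F_0=F$ and $F_j=F_{j-1}^+$. Call a terminal loose if, at some level $j$, the street of its ancestor side meets $F_{j-1}$. The distances involved at successive levels sum to less than two tiles of $Z$. This gives (i) and (ii).

Since $n_j\le2^{j+12}$, the sparsities satisfy $\rho_j\le2^{4j+52}\rho_{j-1}^2$. Starting from $\rho_0=2^{-61}$, induction gives $\rho_j\le2^{-2^j-4j-60}$. A terminal is loose with probability at most $\sum_jn_j^2\rho_{j-1}<2^{-30}$. ∎

### A.3 Hubs and cables

Take the least $J$ with $2^{2^J}\ge\ell$, and put $b=b_J$ and $\lambda=\lambda_J$. Take the least $J'$ with $2^{J'}\ge b$, and put $\lambda'=\lambda_{J'}$. Then $b$ is even, $b/\log\ell\to\infty$, and $\lambda$ divides $\lambda'$. Also $\lambda'=2^{O(J^4)}=\ell^{o(1)}$.

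We use the following standard expanders [24]. There are constants $\Delta$ and $\gamma>0$ such that, for every large even $n$, some bipartite graph has $n$ variable nodes, $n/2$ check nodes, degrees between $1$ and $\Delta$, and this property: for every set $U$ of at most $\gamma n$ variables, at least $|U|$ checks have exactly one neighbour in $U$.

Let $G\subseteq\mathbb F_2^b$ be a subspace of dimension $b/2$, chosen below.

**Hubs.** A node has one $b$-bit *port* for each incident edge. At a variable node, we require the port words to be equal and to lie in $G$. At a check node, we require them to lie in $G$ and to sum to zero.

These requirements are enforced by a circuit $10\Delta b$ tiles wide and $\Delta b+1$ tiles high. The port bits sit on vertical sides of its bottom row, ten tiles apart. Each port bit is carried up a column. Each higher row enforces one linear equation by a running sum. The *hub* is the $J'$-fold refinement of this circuit. We use only the first terminal of each port bit.

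**Cables.** For each edge, take a row of at most $\ell$ tiles, each requiring west to equal east. The *cable* is its $J$-fold refinement. For each $i\le b$, choose a terminal with index $i$ near each end of the cable. *Tie* it, by an equality constraint, to bit $i$ of the corresponding port.

Each bit of the whole system lies in at most three constraints. So all flip rates are at least $\varepsilon=e^{-3\beta}$.

### A.4 Layout

Put $\omega=\lceil\lambda^{1/(D-1)}\rceil$ and $a=\lfloor c_2\ell/\omega\rfloor$, for a small constant $c_2$. Let $n$ be the largest even integer with $3n/2\le a^{D-1}$. Then $nb=\Theta(\ell^{D-1})$. Assign the nodes to distinct points $z\in[a]^{D-1}$, and call the last axis of $\mathbb Z^D$ vertical.

*Paths.* Split the edges into $\Delta$ matchings and extend each to a permutation of $[a]^{D-1}$. By König's edge-colouring theorem, a permutation of a product of two sets factors into three: one moving only the first coordinate, one only the second, and one only the first again. By induction, each of our permutations is a product of $2D-3$ permutations that each change a single coordinate.

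To route a factor that changes coordinate $j$, go up from $(z,0)$ to height $z_j$, move along axis $j$, and come down. Every edge thus gets a path of $O(1)$ straight segments. Every grid point lies on $O(1)$ segments.

Scale this picture by $\omega$. Put $R=10\Delta b\lambda'$, which bounds the dimensions of a hub, and $R'=7DR$. Number the residues of $z$ modulo $R'$ from $1$ upward. Place an *anchor* below $(\omega z,0)$, at depth $R'$ times the number of its residue. The anchors are at least $R'$ apart and have depth $\ell^{o(1)}$. Extend each path down to the anchors of its two nodes.

*Cross-sections.* Choose an injective unit-step path $\xi:\mathbb Z\to\mathbb Z^{D-1}$ with $\xi(0)=0$ that stays in $[0,\omega]^{D-1}$ for $0\le y\le\lambda$. For example, snake through that cube and leave it along straight rays. Let $P(y)\in\mathbb Z^D$ be $\xi(y)$ followed by the sum of its coordinates.

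The points $P(y)$ lie in a hyperplane parallel to no axis. So $(m,y)\mapsto me_j+P(y)$ is injective for every axis $e_j$.

*Placing cables.* If the path of an edge is $\Gamma$, place the point in column $m$ and row $y$ of its cable at $\Gamma(m)+P(y)$. Let $\Gamma$ pause once at fewer than $\lambda$ points, each more than $R$ steps from its ends, to make its length a multiple of $\lambda$. For large $\ell$, the unrefined cable then has at most $\ell$ tiles. A cable stays within $D\omega$ of its path, so the cables together put $O(1)$ bits at each lattice point.

*Placing hubs.* Place column $m$ and row $y$ of a hub at its anchor plus $me_D+P(y+f(m))$, for an integer shift $f$. Each port terminal lies in a column divisible by $\lambda$. In that column, the cable of its port has a terminal with the required index, and this is the terminal we tie to it.

Choose $f$ to bring each such pair together. The required shifts lie in $[-\lambda',\lambda]$, and port columns are $10\lambda'$ apart. So $f$ can be taken in that range with steps of at most $1$. A hub then stays within $3DR$ of its anchor, and different hubs are disjoint.

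Every constraint now has diameter $O(1)$, and every lattice point holds $O(1)$ bits. Expand each point to a cube of constant size to give each bit its own site. For small $c_2$ the result fits in $[\ell]^D$. Unused sites hold free bits.

### A.5 The bottleneck

Erase constraints independently with probability $p$.

For a cable, let $\mathcal N(F)\subseteq\mathbb F_2^b$ be the space of differences between the words on its two sets of tied terminals, over all $F$-solutions of the cable. If $F^+$ is empty, then $\mathcal N(F)$ is supported on the indices with a loose terminal. By Lemma 5 and Markov's inequality, at erasure rate $2p$ we have $\dim\mathcal N(F)\le b/100$ with probability at least $1/2$.

This dimension is monotone in $F$ and rises by at most four per erasure. Lemma 4 therefore shows that, at rate $p$,
$$
\Pr[\dim\mathcal N(F)>b/20]\le2^{1-b/100}.
$$

At either end of an edge, call an index *faulty* if its hub terminal is loose or its tie is erased. These events are independent and have probability at most $2^{-29}$ each. Let $\mathcal N'$ be spanned by $\mathcal N(F)$ and the unit vectors at the faulty indices of both ends. Call the edge *sound* if:

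1. both of its hubs have $F^+=\emptyset$;
2. each end has at most $b/20$ faulty indices, and $\dim\mathcal N(F)\le b/20$;
3. $G\cap\mathcal N'=\{0\}$.

Conditions 1 and 2 fail with probability $2^{-\Omega(b)}$. The space $\mathcal N'$ does not depend on $G$, and under condition 2 its dimension is at most $3b/20$. So a uniformly random $G$ violates condition 3 with probability at most $2^{3b/20-b/2}$. It also has distance above $b/10$ with probability $1-2^{-\Omega(b)}$.

There are at most $\ell^D$ edges, and $b/\log\ell\to\infty$. By Markov's inequality, we can fix one $G$ of distance above $b/10$ for which every edge is unsound with probability $2^{-\Omega(b)}$.

For any state $x$, define $u(x)\in G^n$ as follows. At each variable node, read the terminals of its first port and subtract a fixed minimum-weight representative of their coset modulo $G$. Call $x$ *good* if $u(x)$ violates at most $\gamma n/5$ checks of the expander.

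Let $x$ be an $F$-solution. By Lemma 5(ii), a hub with $F^+=\emptyset$ has port words that meet its requirements. On a sound edge, the two port words differ by an element of $G\cap\mathcal N'$, so they are equal. If the first edge of a variable is sound, then $u(x)$ equals its port word, since at most $b/20$ terminals are loose. So $u(x)$ satisfies a check whenever all edges at the neighbours of that check are sound. Each unsound edge spoils at most $\Delta$ checks.

If $x$ is not good, one of the $\Delta$ matchings therefore contains at least $\gamma n/(5\Delta^2)$ unsound edges. Edges of a matching depend on disjoint sets of constraints. By Lemma 3,
$$
\pi(\text{not good})\le\Delta\,2^n\,2^{-\Omega(b)\gamma n/(5\Delta^2)}=\exp(-\Omega(\ell^{D-1})).
$$

### A.6 Storage

In the stationary process, the flow into the states that are not good equals the flow out of them. This flow is at most $\ell^D\pi(\text{not good})$. So for a small $c>0$, the process stays good until time $\exp(c\ell^{D-1})$, except with probability $\exp(-c\ell^{D-1})$. Fix an initial state $x_0$ for which the same holds.

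Along a good trajectory, $u(X_s)-u(x_0)$ violates at most $2\gamma n/5$ checks. By expansion, its number of nonzero symbols is either at most $2\gamma n/5$ or more than $\gamma n$. This number starts at zero and changes by at most one per flip. It therefore never exceeds $2\gamma n/5$.

The words of $G^n$ that satisfy all checks form a code with at least $2^{nb/4}$ elements. By expansion its distance exceeds $\gamma n$. By Lemma 5(i), each codeword $g$ extends to a solution $x_g$ of the whole system, and
$$
u(x+x_g)=u(x)+g\qquad\text{for all }x .
$$

To store $g$, start from $x_0+x_g$. The dynamics commutes with adding $x_g$. So, except with the probability above, $u(X_s)-u(x_0)$ stays within $2\gamma n/5$ symbols of $g$ throughout the stated time. Nearest-codeword decoding recovers $g$. The block stores $nb/4=\Omega(\ell^{D-1})$ bits, which proves Proposition 1. ∎
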